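# Estimating frequency moments of data streams with overlapping items

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the items of a data stream be the columns of a fixed, known $N\times d$ integer matrix $A$, for example a family of overlapping sets, and let $f$ be their frequency vector. We study one-pass estimation of $F_k=\|Af\|_k^k$ to within a factor $1\pm\epsilon$, for fixed real $k>2$, under insertions and deletions. We show that $\tilde O(\rho^{1-2/k}/\epsilon^2)$ bits suffice for every matrix of rank $\rho$. Thus the optimal sketching bound for $\ell_k^\rho$ holds, up to logarithmic factors, for every $\rho$-dimensional subspace of $L_k$.

We then determine the worst-case space at constant $\epsilon$ when at most $n$ items have nonzero frequency at the end of the stream. If $A$ and $f$ are nonnegative, it is $\min\{n^{1-1/(k-1)},d^{1-2/k}\}$, up to logarithmic factors. If either may be signed, it is $\min\{n,d^{1-2/k}\}$, up to logarithmic factors and a factor $d^{o(1)}$. Space means the memory kept between updates. The algorithms depend non-uniformly on $A$, and we do not bound their running time.

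## 1 Introduction

In many streams a single arrival changes many counts. It may insert a range, a region or the solution set of a constraint. The statistic of interest may also be defined on a linear view of the data, such as a collection of range sums. In both cases the vector being measured can be far longer than the vector being updated.

Fix a real number $k>2$. A *dictionary* is a matrix $A\in\mathbb Z^{N\times d}$, known in advance. Its columns are *items* and its rows are indexed by *cells* $\omega\in[N]$. It is a *dictionary of sets* if its entries are 0 or 1. An update $(i,v)$ adds the integer $v$ to the frequency $f_i$ of item $i$. Put
$$y=Af,\qquad F_k=\sum_{\omega}|y_\omega|^k .$$
Given $0<\epsilon\le 1/2$, we want a one-pass algorithm whose output satisfies $\Pr\{|\hat F_k-F_k|\le\epsilon F_k\}\ge 2/3$.

Let $m$ bound the number of updates, their absolute values, and the absolute values of the entries of $A$. Let $\rho\le d$ be the rank of $A$. Let $n$ be a given bound on the number of nonzero frequencies *at the end* of the stream. In the *nonnegative case*, $A\ge0$ and $f\ge0$ at all times. We write $L=\lceil\log_2(2Ndm/\epsilon)\rceil$, and $\tilde O$ hides powers of $L$. Constants may depend on $k$. We count the bits kept between updates. The dictionary, and read-only tables prepared from it, are not counted.

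The classical problem is $A=I$. Alon, Matias and Szegedy [1] obtained the space exponent $1-1/k$, and Coppersmith and Kumar [13] and Ganguly [14] obtained $1-1/(k-1)$. Indyk and Woodruff [18] reached $1-2/k$, which is optimal [5, 12]. Bhuvanagiri, Ganguly, Kesh and Saha [8] simplified this algorithm and obtained space $\tilde O(n^{1-2/k}/\epsilon^{2+4/k})$. Their hierarchical sampling scheme is our starting point. Ganguly [15] improved the space to $\tilde O(d^{1-2/k}/\epsilon^2)$. He also proved [16] that $\Omega(d^{1-2/k}/(\epsilon^2\log d))$ bits are necessary when $\epsilon$ lies between $C_kd^{-1/k}$ and a small constant.

For a general dictionary, these algorithms can be run on $y$, at cost $N^{1-2/k}$ for constant $\epsilon$. Reducing the number of rows to about $\rho^{k/2}$ beforehand [10] gives $\rho^{k/2-1}$. For $k\ge4$ this is no better than storing the input. We prove the following bounds, with logarithmic factors omitted.

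| Setting | Upper bound, every dictionary | Lower bound, some dictionary |
|---|---|---|
| Rank $\rho$ | $\rho^{1-2/k}/\epsilon^2$ | the same, by [16] in its range of $\epsilon$ |
| Nonnegative | $\min\{n^{1-1/(k-1)},d^{1-2/k}\}/\epsilon^2$ | the same at $\epsilon=1/2$ |
| $A$ or $f$ signed | $\min\{n,\ d^{1-2/k}/\epsilon^2\}$ | $\min\{n,\ d^{1-2/k-o(1)}\}$ at $\epsilon=1/2$ |

The upper bounds are Theorem 5.1, and the new lower bounds are Theorems 6.1 and 6.2.

The first row says that no linear view is harder than the identity of the same rank. For example, it covers $\sum_{\{i,j\}\in E}|f_i-f_j|^k$ for every fixed graph on $d$ vertices. The other rows show that the number of items present behaves differently from the rank. The bound $n^{1-2/k}$ of [8] fails for overlapping items, and in the nonnegative case the older exponent $1-1/(k-1)$ is the correct one. For the difference of two streams of sets, nearly linear space can be necessary for every $k>2$. At $k=2$, logarithmic space suffices by [1].

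**Related work.** Sketches are known for all symmetric norms [9], but $f\mapsto\|Af\|_k$ need not be symmetric. Tirthapura and Woodruff [24] estimate large moments of rectangle streams in space polynomial in the domain size. Meel, Vinodchandran and Chakraborty [22] ask about higher moments of set streams, and Bal et al. [4] treat $0<k<1$. These works also seek fast updates, which we do not. The subspace sketch problem [21, 26] reverses our roles: it compresses $A$ and receives $f$ as a query. Factorizations of a fixed query matrix are used in turnstile streams in [11]. To our knowledge, none of our upper bounds in terms of rank or of $n^{1-1/(k-1)}$ has appeared for general dictionaries, nor have the two lower bounds.

Section 2 collects tools. Section 3 describes the estimator and Section 4 analyzes it. Section 5 accounts for the random bits and states the upper bounds. Section 6 proves the lower bounds, and Section 7 concludes.

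## 2 Preliminaries

For a vector $\sigma$ of independent random signs and fixed vectors $c,z$, the calculation of [1] gives
$$\mathsf E[\langle\sigma,c\rangle\langle\sigma,z\rangle]=\langle c,z\rangle,\qquad \mathsf{Var}[\langle\sigma,c\rangle\langle\sigma,z\rangle]\le2\|c\|_2^2\|z\|_2^2. \tag{2.1}$$
If $X$ is a sum of independent $[0,1]$-valued variables, then
$$\mathsf E[e^X]\le e^{2\mathsf E[X]}. \tag{2.2}$$
In particular, every fixed moment of $X$ is bounded when its mean is bounded.

We use the perfect $L_1$ sampler of Jayaram and Woodruff. Padding its universe gives the following form.

**Theorem 2.1 ([19]).** *For $0<\gamma<1$ there is a one-pass algorithm using $\log^{O(1)}(2dm/\gamma)$ bits whose output, when $f\ne0$, is within total variation distance $\gamma$ of an index drawn with probabilities $|f_i|/\|f\|_1$.*

We also use Lewis's change of density [20]. We include a proof of the form needed here.

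**Lemma 2.1.** *Let $E\subseteq\mathbb R^R$ be a subspace of dimension $\rho\ge1$, where $R$ is finite. There are weights $w_\omega\in[0,1]$ such that every $y\in E$ satisfies*
$$\rho^{-(1-2/k)}\|y\|_\infty^2\ \le\ \sum_\omega w_\omega y_\omega^2\ \le\ \|y\|_k^2 .$$

*Proof.* Parametrize $E$ by $y_\omega=b_\omega^Tx$ with $x\in\mathbb R^\rho$. Put $\alpha=k/(k-2)$ and $G(w)=\sum_\omega w_\omega b_\omega b_\omega^T$. The function
$$\ln\det G(w)-\frac\rho\alpha\sum_\omega w_\omega^\alpha$$
attains its maximum over $w\ge0$ at a point where $G$ is invertible. At this point let $\lambda_\omega=b_\omega^TG^{-1}b_\omega$. Differentiation gives $\lambda_\omega\le\rho w_\omega^{\alpha-1}$, with equality when $w_\omega>0$.

Since $\sum w_\omega\lambda_\omega=\rho$, we have $\sum w_\omega^\alpha=1$. Hölder's inequality now gives the upper bound.

Since $G\succeq w_\omega b_\omega b_\omega^T$, we have $\rho w_\omega^\alpha=w_\omega\lambda_\omega\le1$. Hence $\lambda_\omega\le\rho^{1-2/k}$. The lower bound follows from $y_\omega^2\le\lambda_\omega\,x^TGx$. □

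## 3 Estimator for $F_k$

Until Section 5, random choices are stored for free. Write $y_R$ for the restriction of $y$ to $R\subseteq[N]$.

A class of streams has *retrieval cost* $Q\ge1$ if the following holds. For every $R\subseteq[N]$ and $0<\eta\le1$, there is a one-pass structure of $\tilde O(Q/\eta^2)$ bits whose estimates satisfy
$$\Pr\{|\hat y_\omega-y_\omega|>\eta\|y_R\|_k\}\le\tfrac1{10}\qquad\text{for each }\omega\in R. \tag{3.1}$$
The structure may depend on $R$, and here $\tilde O$ may also hide powers of $\log(1/\eta)$. We turn such structures into an estimator of size $\tilde O(Q/\epsilon^2)$.

### 3.1 Data structure and algorithm

Let $J$ be the least integer with $2^J\ge C_1L^2/\epsilon$, where $C_1$ is a large constant. For $0\le l\le L$ and $0\le j\le J$, put
$$p_l=2^{-kl},\qquad \eta_j=2^{-j-3}.$$
Also put $\delta=4^{-J}N^{-2}$ and $\beta=2+\ln(2/\delta)$.

A *level-$l$ sample* $R$ contains each cell independently with probability $p_l$. A *table of accuracy $\eta$* on $R$ consists of $\Theta(\log(N/\delta))$ independent repetitions. Each repetition assigns the cells of $R$ independently and uniformly to $\lceil10\beta\rceil$ buckets, and keeps a structure satisfying (3.1) for each bucket. The table's estimate $\hat y_\omega$ is the median of the estimates from the buckets containing $\omega$.

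For every pair $(l,j)$ we keep $4^{J-j}$ independent *units*. A unit has its own level-$l$ sample and a table of accuracy $\eta_j$ on it. If $j\ge1$, it also has a table of accuracy $\eta_{j-1}$ on the same sample. The total space is
$$\sum_{l,j}4^{J-j}\,\tilde O(4^jQ)=\tilde O(Q/\epsilon^2).$$

At the end of the stream, consider a guess $U$ for an upper bound on $F_k$. Define thresholds $\tau_l=2^{-l}U^{1/k}$, so that $\tau_l^k=p_lU$, and define *slices*
$$g_l(t)=\min\{\tau_l,\max\{|t|,\tau_{l+1}\}\}^k-\tau_{l+1}^k .$$
A table of accuracy $\eta_j$ on a level-$l$ sample yields
$$X_{l,j}=\frac1{p_l}\sum_{\omega\in R}g_l(\hat y_\omega).$$
An $(l,j)$ unit reports $X_{l,j}-X_{l,j-1}$, where $X_{l,-1}=0$. Let $\hat F(U)$ be the sum, over all pairs $(l,j)$, of the average report of the $(l,j)$ units.

The algorithm starts with $U=Nm^{3k}\ge F_k$. If $\hat F(U)>U/4$, it returns $\hat F(U)$. Otherwise it halves $U$ and repeats. If $U$ falls below 1, it returns 0.

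### 3.2 Discussion

Geometric sampling, deterministic thresholds and a direct calculation of mean and variance follow [8], which builds on [18]. The slices are continuous, so a cell near a threshold needs no special treatment. Taking differences between successive accuracies is the multilevel Monte Carlo method [17]. Woodruff, Xie and Zhou [25] used it to obtain the factor $\epsilon^{-2}$ for ordinary frequency moments.

The main change is in retrieval. The analysis of [8] compares $F_2$ with $F_k$ by counting coordinates, which here would cost $N^{1-2/k}$. We instead use properties that survive restriction to any set of cells. One is rank, which lets us choose new Lewis weights for each sampled bucket. The other is being a nonnegative combination of $n$ nonnegative items.

## 4 Analysis

### 4.1 Retrieval of cells

**Lemma 4.1.** *Streams over a dictionary of rank $\rho\ge1$ have retrieval cost $\rho^{1-2/k}$.*

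*Proof.* The possible vectors $y_R$ lie in a known subspace $E$ of dimension at most $\rho$. We may assume $E\ne\{0\}$. Take the weights of Lemma 2.1 and put $z_\omega=\lceil N\sqrt{w_\omega}\rceil\,y_\omega$ for $\omega\in R$. Then
$$N\rho^{-(1/2-1/k)}\|y_R\|_\infty\le\|z\|_2\le N\|y_R\|_k+\|y_R\|_2\le2N\|y_R\|_k .$$
By the first inequality, $z\mapsto y_\omega$ is a well-defined linear functional on the image of $E$, of norm at most $\rho^{1/2-1/k}/N$. So there is a vector $c_\omega$ of at most that length, independent of the stream, with $y_\omega=\langle c_\omega,z\rangle$.

Keep the counter $\langle\sigma,z\rangle$. It is an integer linear function of $f$ and has $O(L)$ bits. By (2.1), the estimate $\langle\sigma,c_\omega\rangle\langle\sigma,z\rangle$ has mean $y_\omega$ and variance at most $8\rho^{1-2/k}\|y_R\|_k^2$. The average of $\lceil80\rho^{1-2/k}/\eta^2\rceil$ independent copies satisfies (3.1). □

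**Lemma 4.2.** *In the nonnegative case, streams that end with at most $n$ nonzero frequencies have retrieval cost $Q=n^{1-1/(k-1)}$.*

*Proof.* Expand the entries of $A$ in binary. Let $S_{i,b}$ be the set of cells of $R$ at which bit $b$ of item $i$ is 1. For each $b$ and each power of two $D\le N$, consider the class $I=\{i:D\le|S_{i,b}|<2D\}$ and the vector
$$z=2^b\sum_{i\in I}f_i\mathbf 1_{S_{i,b}} .$$
These $O(L^2)$ vectors sum to $y_R$, and each satisfies $0\le z\le y_R$. For each one we give an unbiased estimate of $z_\omega$ with variance $O(Q\|z\|_k^2)$.

Suppose $D\le n^{1/(k-1)}$. Keep $\langle\sigma,z\rangle$ and use the estimate $\sigma_\omega\langle\sigma,z\rangle$. The vector $z$ has at most $2nD$ nonzero entries, so the variance is at most
$$\|z\|_2^2\le(2nD)^{1-2/k}\|z\|_k^2\le2Q\|z\|_k^2 .$$

Suppose $D>n^{1/(k-1)}$. Keep $\Gamma=2^b\sum_{i\in I}f_i$. Nonnegativity gives $\|z\|_k^k\ge D\sum_{i\in I}(2^bf_i)^k$. By Hölder's inequality,
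$$\Gamma\le n^{1-1/k}D^{-1/k}\|z\|_k\le Q\|z\|_k .$$
If $\Gamma=0$, the estimate is 0. Otherwise draw $i\in I$ with probability proportional to $f_i$, and use $\Gamma\,\mathbf 1[\omega\in S_{i,b}]$. This has mean $z_\omega$ and second moment $\Gamma z_\omega\le Q\|z\|_k^2$.

Add independent estimates for all the classes, and average $O(L^2Q/\eta^2)$ copies. By Chebyshev's inequality, the error exceeds $\eta\|y_R\|_k$ with probability at most $1/20$. Implement each draw by applying Theorem 2.1 to the updates of its class. Choose $\gamma$ so that the total variation errors sum to at most $1/20$. □

Next we show that a table is not disturbed by large cells in its sample.

**Lemma 4.3.** *Let $U\ge F_k$. With probability at least $1-\delta$ over a level-$l$ sample $R$ and a table of accuracy $\eta$ on it,*
$$|\hat y_\omega-y_\omega|\le\eta(|y_\omega|+\tau_l)\qquad\text{for all }\omega\in R .$$

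*Proof.* Give cell $\omega$ the weight $\min\{1,|y_\omega|^k/\tau_l^k\}$. The expected weight of $R$ is at most $p_lF_k/\tau_l^k\le1$. By (2.2), the weight of $R$ is at most $\beta$ except with probability $\delta/2$. Fix such an $R$ and a cell $\omega\in R$.

In one repetition, the other cells in the bucket of $\omega$ have expected total weight at most $1/10$. With probability at least $9/10$ their total weight is less than 1. In that event none of their weights was truncated, so the $\ell_k$ norm of the whole bucket is at most $|y_\omega|+\tau_l$.

By (3.1), each repetition therefore meets the required bound with probability at least $4/5$. The median fails with probability at most $\delta/(2N)$. A union bound over the cells finishes the proof. □

### 4.2 Expectation and variance

For a level-$l$ sample $R$, let $X_l=p_l^{-1}\sum_{\omega\in R}g_l(y_\omega)$. This is the value that exact retrieval would give, and $\mathsf E[X_l]=\sum_\omega g_l(y_\omega)$.

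**Lemma 4.4.** *If $U\ge F_k$, then $\mathsf E[X_l^2]=O(U^2)$ and $\mathsf E[(X_{l,j}-X_l)^2]=O(4^{-j}U^2)$. The constants do not depend on $C_1$.*

*Proof.* Let $K$ count the cells of $R$ with $|y_\omega|>\tau_l/4$. It is binomial with mean at most $4^k$, so $\mathsf E[K^2]=O(1)$. The function $g_l$ takes values in $[0,p_lU]$ and vanishes when $|t|\le\tau_l/2$. Thus $0\le X_l\le KU$, which proves the first claim.

Assume the event of Lemma 4.3, and recall that $\eta_j\le1/8$. There are three cases for a cell of $R$.

- If $|y_\omega|\le\tau_l/4$, then $|\hat y_\omega|<\tau_l/2$, and $g_l$ vanishes at both values.
- If $|y_\omega|\ge2\tau_l$, then $|\hat y_\omega|>\tau_l$, and $g_l$ agrees at the two values.
- Otherwise $|\hat y_\omega-y_\omega|\le3\eta_j\tau_l$. Since $g_l$ is $k\tau_l^{k-1}$-Lipschitz, it changes by at most $3k\eta_jp_lU$.

Hence $|X_{l,j}-X_l|\le3k\eta_jKU$ on this event. Off the event, the difference is at most $NU$. This contributes at most $\delta N^2U^2\le4^{-j}U^2$ to the second moment. □

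**Theorem 4.1.** *For a class of streams with retrieval cost $Q$, the algorithm uses $\tilde O(Q/\epsilon^2)$ bits, apart from its random choices. It returns $(1\pm\epsilon)F_k$ with probability at least $9/10$.*

*Proof.* Fix a guess $U\ge F_k$. Every cell has $|y_\omega|\le\tau_0$, so the slices telescope to
$$\sum_{l=0}^Lg_l(y_\omega)=\max\{|y_\omega|^k-\tau_{L+1}^k,\,0\}.$$
Therefore $\sum_l\mathsf E[X_l]$ differs from $F_k$ by at most $N\tau_{L+1}^k\le\epsilon U/32$.

The expected reports also telescope, giving $\mathsf E[\hat F(U)]=\sum_l\mathsf E[X_{l,J}]$. By Lemma 4.4, for large $C_1$,
$$|\mathsf E[\hat F(U)]-F_k|\le\epsilon U/32+O(L2^{-J}U)\le\epsilon U/16 .$$
The same lemma bounds the second moment of an $(l,j)$ report by $O(4^{-j}U^2)$. The units are independent, so
$$\mathsf{Var}[\hat F(U)]=\sum_{l,j}\frac{O(4^{-j}U^2)}{4^{J-j}}=O(LJ\,4^{-J}U^2).$$

There are $O(L)$ possible guesses. By Chebyshev's inequality and a union bound,
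$$|\hat F(U)-F_k|\le\epsilon U/8$$
holds for all guesses $U\ge F_k$, except with probability $O(L^2J4^{-J}/\epsilon^2)$. This is at most $1/10$ for large $C_1$.

Assume these bounds hold. If the algorithm halves $U$, then $F_k\le U/4+U/16<U/2$, so $U\ge F_k$ is preserved. If $U$ falls below 1, then $F_k=0$, because $y$ is integral. If the algorithm returns $\hat F(U)$, then $F_k\ge U/4-U/16>U/8$, so its error is at most $\epsilon F_k$. □

## 5 Reducing randomness

We use Newman's argument [23]. There are $2^{O(m\log(2dm))}$ streams. Draw $O(m\log(2dm))$ independent outcomes of all the random choices of the algorithm. By Hoeffding's inequality and a union bound, some such list has the property that, on every admissible stream, at most a third of its members fail.

Fix this list as a read-only table. The algorithm picks one member at random and stores its index in $O(L)$ bits.

**Theorem 5.1.** *Fix $k>2$. For every dictionary there is a one-pass algorithm, depending on the dictionary, that returns $(1\pm\epsilon)F_k$ with probability at least $2/3$ within each of the following space bounds.*

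1. *$\tilde O(\rho^{1-2/k}/\epsilon^2)$ bits, if the dictionary has rank $\rho\ge1$.*
2. *$\tilde O(\min\{n^{1-1/(k-1)},d^{1-2/k}\}/\epsilon^2)$ bits, in the nonnegative case with at most $n$ nonzero final frequencies.*
3. *$\tilde O(\min\{n,\ d^{1-2/k}/\epsilon^2\})$ bits, for arbitrary signs and at most $n$ nonzero final frequencies.*

*Proof.* All but the bound $\tilde O(n)$ follow from Theorem 4.1, Lemmas 4.1 and 4.2, and $\rho\le d$. For that bound, keep the sums $\sum_if_i\,i^a$ for $0\le a<2n$, modulo an $O(L)$-bit prime larger than $\max\{d,2m^2\}$. By the Vandermonde determinant, these sums determine $f$. □

The first part has a geometric form that involves only the dimension.

**Corollary 5.1.** *Fix $k>2$, and let $X$ be a $\rho$-dimensional subspace of $L_k$. There is a random linear map from $X$ to $\mathbb R^s$, with*
$$s=O\!\left(\rho^{1-2/k}\epsilon^{-2}\log^{O(1)}(\rho/\epsilon)\right),$$
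*from which the norm of any fixed $x\in X$ can be estimated within $1\pm\epsilon$ with probability at least $2/3$.*

*Proof.* By [10], $X$ embeds linearly into $\ell_k^N$ with distortion $1+\epsilon$, where $N=(\rho/\epsilon)^{O(1)}$. Let $y$ be the image of $x$. Use the structure of Section 3 with Lemma 4.1 and $L=\lceil\log_2(2N/\epsilon)\rceil$. All its counters are linear in $x$.

Integrality was used only for the size of the counters and the range of guesses. To start the guesses, keep $O(1)$ further sign counters, which estimate $\|y\|_2$ within a constant factor with probability $9/10$ [1]. They give an independent initial guess with $F_k\le U\le O(N^{k/2})F_k$. If this guess is 0, return 0. Otherwise run the search without the cutoff at 1. Only $O(L)$ of its guesses satisfy $U\ge F_k$, so the proof of Theorem 4.1 applies. Finally, rescale $\epsilon$. □

## 6 Lower bounds

The auxiliary notation of Sections 3–5 is not used in this section. Write $F_k(f)=\|Af\|_k^k$. Let $\operatorname{dist}(x)$ be the distance from $x$ to the nearest integer, and put $\psi(x)=|1-e^{2\pi\mathrm ix}|^2$. Then
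$$16\operatorname{dist}(x)^2\le\psi(x)\le\min\{4,\ 40\operatorname{dist}(x)^2\}.$$

### 6.1 Hiding a signal in noise

The following lemma reduces a space bound to an inequality about a single character. The use of Hellinger distance and Poincaré inequalities comes from [5, 2, 3]. Controlling shifts of a random walk by its entropy increments is the method of [6].

**Lemma 6.1.** *Let $\xi,Z_0,Z_1$ be random vectors in $\{0,\dots,b\}^d$, where $b\geq1$. Let $\xi'$ be an independent copy of $\xi$. Let $Y_j$ be the sum of $j$ independent copies of $\xi$, independent of $(Z_0,Z_1)$. Suppose that the following hold for some $\kappa,V>0$ and some integer $t\ge1$.*

*(i) For every $\theta\in\mathbb R^d$,*
$$\mathsf E\,\psi(\langle\theta,Z_1-Z_0\rangle)\le0.01+\kappa\,\mathsf E\,\psi(\langle\theta,\xi-\xi'\rangle).$$

*(ii) For every $0\le j<t$, each of the events $F_k(Y_j+Z_0)\le V$ and $F_k(Y_j+Z_1)\ge4V$ has probability at least $0.99$.*

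*Then every one-pass algorithm with $\epsilon=1/2$ uses at least $t/(25\kappa)-1$ bits. This holds already for streams with $m=3dtb$ that keep all frequencies nonnegative and end in a possible value of $Y_j+Z_0$ or $Y_j+Z_1$, with $j<t$.*

*Proof.* Suppose the algorithm uses $s$ bits. Let $B=2dtb$, and let $W$ be uniform on $\{1,\dots,B\}^d$ and independent of everything else. The stream first inserts $W$. It then adds $f-W$, one coordinate at a time, where $f$ is the desired final vector.

Let $T$ consist of all the random bits of the algorithm and its memory after the first phase. The output is a function of $T$ and $f-W$.

Measure entropy in nats, and put $H_j=H(Y_j-W\mid T)$. We have
$$H_0\ge d\ln B-s,\qquad H_t\le d\ln(B+tb)\le d\ln B+1 .$$
Choose $j<t$ with $H_{j+1}-H_j\le(s+1)/t$. For a fresh copy $\xi$, this difference equals the mutual information $I(\xi;\,Y_j-W+\xi\mid T)$.

Let $\phi_{T,z}\in\ell_2(\mathbb Z^d)$ be the square root of the conditional law of $Y_j-W+z$ given $T$. Define
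$$h(z)=\mathsf E_T\|\phi_{T,z}-\phi_{T,0}\|_2^2 .$$
Mutual information is an average Kullback–Leibler divergence from the mixture, and $\mathrm{KL}(p\|p')\ge\|\sqrt p-\sqrt{p'}\|_2^2$. Also, independent copies $X,X'$ of a random vector in a Hilbert space satisfy $\mathsf E\|X-X'\|^2\le2\mathsf E\|X-c\|^2$ for every fixed $c$. Using these facts for each $T$, with $c$ the square root of the mixture, gives
$$\mathsf E\,h(\xi-\xi')\le2(s+1)/t .$$

By Parseval's identity, $h(z)=\int\psi(\langle\theta,z\rangle)\,d\mu(\theta)$. Here $\mu$ is the probability measure on $[0,1)^d$ with density $\mathsf E_T|\hat\phi_{T,0}(\theta)|^2$. Integrating (i) yields
$$\mathsf E\,h(Z_1-Z_0)\le0.01+2\kappa(s+1)/t .$$

The total variation distance between $p$ and $p'$ is at most $\|\sqrt p-\sqrt{p'}\|_2$. So the output distributions for $f=Y_j+Z_0$ and $f=Y_j+Z_1$ are at distance at most $(\mathsf E\,h(Z_1-Z_0))^{1/2}$.

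By (ii), the output is at least $2V$ with probability at most $0.34$ in the first case, and at least $0.66$ in the second. Thus $0.32^2\le0.01+2\kappa(s+1)/t$, which proves the lemma. □

### 6.2 The nonnegative case

**Theorem 6.1.** *Fix $k>2$. For all sufficiently large $n$ and $d$, there is a dictionary of $d$ sets for which one-pass estimation with $\epsilon=1/2$ requires*
$$\Omega\big(\min\{n^{1-1/(k-1)},\ d^{1-2/k}\}\big)$$
*bits. The streams use deletions, keep all frequencies nonnegative, and end with at most $n$ nonzero frequencies. Both $N$ and $m$ are polynomial in $\min\{n,d\}$.*

*Proof.* Let $q$ be the largest power of two not exceeding $\min\{n^{1/(k-1)},d^{1/k}\}$. The cells are the points of $P$ disjoint copies of the plane $\mathbb F_q^2$, with $P$ chosen below. The items are the $q^2$ nonvertical lines in each plane.

Let $\xi$ insert one uniformly random line, and put $t=Pq$. To define $Z_0$ and $Z_1$, choose a uniformly random plane. For each slope $a\in\mathbb F_q$, the vector $Z_1$ inserts the line $\ell_a$ of slope $a$ through one common uniformly random point of this plane. The vector $Z_0$ inserts independent uniformly random lines $\ell'_a$ of slope $a$ in the same plane.

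*Condition (i).* Fix $\theta$, and let $\mathcal E=\mathsf E\,\psi(\theta_\ell-\theta_{\ell'})$ for two independent uniform lines. Some line $\ell_*$ satisfies $\mathsf E_\ell\,\psi(\theta_\ell-\theta_{\ell_*})\le\mathcal E$. Choose $\varphi_\ell\in[-1/2,1/2]$ congruent to $\theta_\ell-\theta_{\ell_*}$ modulo 1. Then $\mathsf E[\varphi_\ell^2]\le\mathcal E/16$, and
$$\langle\theta,Z_1-Z_0\rangle\equiv\sum_a\varphi_{\ell_a}-\sum_a\varphi_{\ell'_a}\pmod 1 .$$

Condition on the plane. Two lines of different slopes meet in exactly one point, so the lines $\ell_a$ are pairwise independent. Each $\ell_a$ has the same distribution as $\ell'_a$. The right side therefore has conditional mean zero and conditional variance $2\sum_a\mathsf{Var}[\varphi_{\ell_a}]$. Averaging over the plane gives
$$\mathsf E\,\psi(\langle\theta,Z_1-Z_0\rangle)\le40\cdot2q\,\mathsf E[\varphi_\ell^2]\le5q\,\mathcal E .$$
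So (i) holds with $\kappa=5q$.

*Condition (ii).* In $Y_j+Z_1$, some point lies on at least $q$ lines, so $F_k\ge q^k$. In $Y_j+Z_0$, given the chosen plane, the count at each point is a sum of independent indicators with mean at most 2. By (2.2), $\mathsf E[F_k]\le CPq^2$ for a constant $C\ge1$. Take
$$V=q^k/4,\qquad P=\lfloor q^{k-2}/(400C)\rfloor .$$
Markov's inequality gives (ii).

There are $Pq^2\le d$ items, and we pad the dictionary with unused sets. At most $Pq+q\le n$ final frequencies are nonzero. Lemma 6.1 gives the bound $P/125-1=\Omega(q^{k-2})$. □

### 6.3 The signed case

We construct sparse combinations of items, called *relations*, with two properties. A character that detects a typical single item also detects many relations. Yet, for a suitable dictionary, each relation has a much smaller norm than each single item.

Let $G$ be a large integer, $r=\lceil\ln G\rceil$ and $M=\lceil C_0G\ln r\rceil$, where $C_0$ is a large absolute constant. Draw $M$ independent relations
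$$v=\sum_{a=1}^rc_ae_{i_a}\in\mathbb Z^G .$$
All indices $i_a\in[G]$ and coefficients $c_a\in\{1,2\}$ are independent and uniform. We call the $r$ terms of a relation its *slots*. Put $\Delta=\lceil6Mr/G\rceil=O(r\log r)$.

**Lemma 6.2.** *With probability $1-o(1)$ as $G\to\infty$, the following hold.*

*(a) Every index occurs in at most $\Delta$ slots.*

*(b) Every set of $a\le G/r^3$ relations contains at least $(r-4)a$ distinct indices.*

*(c) For every $\theta\in\mathbb R^G$, with $i$ a uniform index and $v$ uniform among the $M$ relations,*
$$\mathsf E_i\,\psi(\theta_i)\le0.01+10^9\,\mathsf E_v\,\psi(\langle\theta,v\rangle).$$

*Proof.* Part (a) follows from Chernoff's bound and a union bound, since $Mr/G\ge\ln G$.

For (b), reveal the $ra$ slots of $a$ fixed relations in order. Each repeats an earlier index with conditional probability at most $ra/G$. The probability that some set of $a$ relations has at least $4a$ repeats is at most
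$$\binom Ma\binom{ra}{4a}\Big(\frac{ra}G\Big)^{4a}\le\Big(\frac{eM}a\Big(\frac{r^2a}G\Big)^4\Big)^a\le\Big(\frac{eM}{Gr}\Big)^a .$$
These bounds sum to $o(1)$ over $1\le a\le G/r^3$.

For (c), let $\gamma=10^{-3}$. Consider the points $\theta'$ of the grid $(\gamma/r)\mathbb Z^G$ that have at least $\gamma G$ coordinates with $\operatorname{dist}(\theta'_i)\ge9\gamma$. Modulo 1, there are at most $(1000r)^G$ of them.

Fix one such $\theta'$. The first slot of a random relation falls on one of these coordinates with probability at least $\gamma$. When it does, whatever the other slots are, at least one choice of $c_1$ gives $\operatorname{dist}(\langle\theta',v\rangle)\ge4\gamma$. By Chernoff's bound, at least $\gamma M/4$ relations satisfy this inequality, except with probability $e^{-\gamma M/16}$. For large $C_0$, this holds for all these grid points together with probability $1-o(1)$.

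Now take any $\theta$. If fewer than $\gamma G$ coordinates have $\operatorname{dist}(\theta_i)\ge10\gamma$, then
$$\mathsf E_i\,\psi(\theta_i)\le4\gamma+40(10\gamma)^2<0.01 .$$
Otherwise the nearest grid point is one of those considered above. Rounding changes each $\langle\theta,v\rangle$ by at most $\gamma$, since $\|v\|_1\le2r$. Hence
$$\mathsf E_v\,\psi(\langle\theta,v\rangle)\ge\frac\gamma4\cdot16(3\gamma)^2=36\gamma^3 ,$$
and (c) follows from $\psi\le4$. □

Fix relations with these properties. By (b), no index occurs in more than five slots of one relation. So every entry of a relation is at most 10.

**Lemma 6.3.** *There are a number $\Lambda=G^{1/2-o(1)}$ and a $G\times G$ integer matrix $A_0$, with entries of absolute value at most $G$, such that*
$$\|A_0e_i\|_\infty\ge\Lambda/2\quad\text{for every index }i,\qquad\|A_0v\|_\infty\le2r\quad\text{for every relation }v .$$

*Proof.* Let $h$ be the largest integer with $\Delta(\Delta r)^h\le G/r^3$, and put $\Lambda=(r/16)^h/20$. Since $\Delta r=r^{2+o(1)}$ and $r=G^{o(1)}$, we have $\Lambda=G^{1/2-o(1)}$.

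We first claim that for real coefficients $x_v$ and $w=\sum_vx_vv$,
$$\|w-e_i\|_1\le1/2\quad\Longrightarrow\quad\|x\|_1\ge\Lambda. \tag{6.1}$$
The argument iterates the collision count used for expanders in [7].

Order the relations by decreasing $|x_v|$, and order their slots consistently. Give each slot of $v$ the weight $|x_v|$. Let $\mu(K)$ be the sum of the $K$ largest values $|x_v|$. Since $w_i\ge1/2$, property (a) and the bound on the entries give $\mu(\Delta)\ge1/20$.

Consider any set $S$ of at most $G/r^3$ relations. Call a slot of $S$ a *repeat* if its index occurs in an earlier slot of $S$. By (b), the first $a$ relations of $S$ contain at most $4a$ repeats. Summation by parts shows that
$$\text{the repeats of }S\text{ have total weight at most }4\sum_{v\in S}|x_v|. \tag{6.2}$$

Suppose $K\ge\Delta$ and $\Delta rK\le G/r^3$. Let $S$ be the first $K$ relations and let $I$ be the set of indices they contain. Let $S'$ be the set of all relations that contain an index of $I$. Then $|S'|\le\Delta rK$.

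For $p\in I$, the weight of the first slot on $p$ is at most $|w_p|$ plus twice the total weight of the other slots on $p$. Sum this over $p\in I$. By (6.2) for $S$, the first slots have total weight at least $(r-4)\mu(K)$. The other slots are repeats of $S'$, so their total weight is at most $4\mu(\Delta rK)$. As $\|w\|_1\le3/2$, we get
$$(r-4)\mu(K)\le\tfrac32+8\mu(\Delta rK).$$
Since $\mu(K)\ge1/20$, this gives $\mu(\Delta rK)\ge(r/16)\mu(K)$ for $r\ge68$. Iterating $h$ times from $K=\Delta$ proves (6.1).

By linear programming duality,
$$\max\big\{u_i:\ \|u\|_\infty\le2\Lambda,\ |\langle u,v\rangle|\le1\text{ for all }v\big\}=\min_x\Big(\|x\|_1+2\Lambda\Big\|e_i-\sum_vx_vv\Big\|_1\Big).$$
By (6.1), the right side is at least $\Lambda$. Round a maximizer to the nearest integer vector and make it row $i$ of $A_0$. Its $i$th entry is at least $\Lambda-1/2\ge\Lambda/2$. Its entries have absolute value at most $2\Lambda+1/2\le G$. Its inner product with each relation has absolute value at most $1+r\le2r$. □

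**Theorem 6.2.** *Fix $k>2$ and $\zeta>0$. For all sufficiently large $n$ and $d$, there is a dictionary of $d$ items for which one-pass estimation with $\epsilon=1/2$ requires*
$$\Omega\big(\min\{n/\log^2n,\ d^{1-2/k-\zeta}\}\big)$$
*bits. The streams use deletions and end with at most $n$ nonzero frequencies. Both $N$ and $m$ are polynomial in $\min\{n,d\}$. The bound holds for a signed dictionary with nonnegative frequencies, and also for a dictionary of sets with signed frequencies.*

*Proof.* We may assume $\zeta<1-2/k$. Let $P$ be large, and let $A$ be block diagonal with $P$ copies of $A_0$. The vector $\xi$ is 0 with probability $1/2$. Otherwise it is a uniform relation placed in a uniform block. Let $Z_0=0$, let $Z_1$ be a uniform standard basis vector, and put $t=P$ and $b=10$.

With probability $1/2$, exactly one of $\xi,\xi'$ is zero. Averaging Lemma 6.2(c) over the blocks therefore gives condition (i) of Lemma 6.1, with $\kappa=2\cdot10^9$.

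For $j<P$, the number of relations that $Y_j$ places in a given block is binomial with mean at most 1. By Lemma 6.3 and (2.2),
$$\mathsf E[F_k(Y_j)]\le CPG(2r)^k .$$
Put $V=(\Lambda/8)^k=G^{k/2-o(1)}$. Since $k>2$, we can choose $G=P^{2/(k-2)+o(1)}$ so that this expectation is at most $V/100$. With probability at least $0.99$ we then have
$$\|AY_j\|_k\le\Lambda/8,\qquad\text{and so}\qquad\|A(Y_j+Z_1)\|_k\ge3\Lambda/8 .$$
As $3^k>4$, condition (ii) holds. Lemma 6.1 shows that $\Omega(P)$ bits are needed. The frequencies are nonnegative, there are $PG$ items, and at most $rP$ final frequencies are nonzero.

To obtain a dictionary of sets, write each column of $A$ as
$$\sum_{0\le c\le\log_2G}2^c\big(\mathbf 1_{S^+_c}-\mathbf 1_{S^-_c}\big).$$
Replace an update of size $v$ to this column by updates of sizes $\pm2^cv$ to its sets. This leaves $y$ unchanged. It multiplies the number of items, and the number of nonzero frequencies, by $O(\log G)$.

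In both versions there are $P^{k/(k-2)+o(1)}$ items and $O(P\log^2P)$ nonzero final frequencies, and $N,m\le P^{O(1)}$. Take $P$ to be a small constant multiple of the claimed bound, and pad the dictionary with unused items. □

## 7 Conclusions

For fixed $k>2$, the space bound for ordinary frequency moments holds for every linear view of a stream, with the rank in place of the domain size. For large dictionaries, the worst-case exponent in the number of items present at the end is $1-1/(k-1)$ in the nonnegative case and $1$ in the signed case.

Three questions remain open here. We have not shown that the factor $\epsilon^{-2}$ multiplying $n^{1-1/(k-1)}$ is necessary. Our lower bounds pass through intermediate vectors with more than $n$ nonzero entries, so they do not settle insertion-only streams. Finally, fast updates for succinctly described dictionaries would require further work.

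## References

[1] N. Alon, Y. Matias, M. Szegedy. "The space complexity of approximating the frequency moments". *JCSS* 58(1), 1999.

[2] A. Andoni, T. S. Jayram, M. Pătraşcu. "Lower bounds for edit distance and product metrics via Poincaré-type inequalities". *SODA*, 2010.

[3] A. Andoni, R. Krauthgamer, I. Razenshteyn. "Sketching and embedding are equivalent for norms". *STOC*, 2015.

[4] A. K. Bal, S. Chakraborty, A. Ghosh, R. Kundu. "Unlocking fractional moments in Delphic set streams". arXiv:2608.13126, 2026.

[5] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. "An information statistics approach to data stream and communication complexity". *JCSS* 68(4), 2004.

[6] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. "Disorder, entropy and harmonic functions". *Annals of Probability* 43(5), 2015.

[7] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. "Combining geometry and combinatorics: a unified approach to sparse signal recovery". *Allerton*, 2008.

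[8] L. Bhuvanagiri, S. Ganguly, D. Kesh, C. Saha. "Simpler algorithm for estimating frequency moments of data streams". *SODA*, 2006.

[9] J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer, L. Yang. "Streaming symmetric norms via measure concentration". *STOC*, 2017.

[10] J. Bourgain, J. Lindenstrauss, V. Milman. "Approximation of zonoids by zonotopes". *Acta Mathematica* 162, 1989.

[11] J. Bulanek, R. Kumar, R. Meka, J. Nelson, T. Sarlós. "A matrix factorization approach in turnstile streaming". arXiv:2607.28819, 2026.

[12] A. Chakrabarti, S. Khot, X. Sun. "Near-optimal lower bounds on the multi-party communication complexity of set disjointness". *CCC*, 2003.

[13] D. Coppersmith, R. Kumar. "An improved data stream algorithm for frequency moments". *SODA*, 2004.

[14] S. Ganguly. "Estimating frequency moments of data streams using random linear combinations". *RANDOM*, 2004.

[15] S. Ganguly. "Polynomial estimators for high frequency moments". arXiv:1104.4552, 2011.

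[16] S. Ganguly. "A lower bound for estimating high moments of a data stream". arXiv:1201.0253, 2012.

[17] M. Giles. "Multilevel Monte Carlo path simulation". *Operations Research* 56(3), 2008.

[18] P. Indyk, D. Woodruff. "Optimal approximations of the frequency moments of data streams". *STOC*, 2005.

[19] R. Jayaram, D. Woodruff. "Perfect $L_p$ sampling in a data stream". *FOCS*, 2018; arXiv:1808.05497.

[20] D. R. Lewis. "Finite dimensional subspaces of $L_p$". *Studia Mathematica* 63, 1978.

[21] Y. Li, R. Wang, D. Woodruff. "Tight bounds for the subspace sketch problem with applications". *SODA*, 2020.

[22] K. Meel, N. V. Vinodchandran, S. Chakraborty. "Estimating the size of union of sets in streaming models". *PODS*, 2021; arXiv:2607.26997.

[23] I. Newman. "Private vs. common random bits in communication complexity". *Information Processing Letters* 39(2), 1991.

[24] S. Tirthapura, D. Woodruff. "Rectangle-efficient aggregation in spatial data streams". *PODS*, 2012.

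[25] D. Woodruff, S. Xie, S. Zhou. "Tight bounds for distributed norm estimation". arXiv:2612.02270, 2026.

[26] D. Woodruff, T. Yasuda. "High-dimensional geometric streaming in polynomial space". *FOCS*, 2022.
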